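# Confidence intervals for the derivative of a regression function under unknown heteroscedasticity: faster rates for bounded errors with sharp endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inference for $m'$ in the model $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is centred and independent of $X$. Given only a Hölder ball of order $s>1$ for $m$ and a bound on the conditional variance, we construct an empirical likelihood band whose coverage is at least nominal at every sample size, for every design distribution, every error distribution and every positive measurable $\sigma$. Suppose that, unknown to the statistician, the design density is bounded above and below, $\sigma$ is bounded below and has smoothness $\beta\le s$, and the errors are bounded, with masses of order $v^a$ and $v^b$ within distance $v$ of their two endpoints, $0<a\le b\le2$. The width of the band is then $O_p\{(\log n/n)^{(s-1)\gamma}\}$, where

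$$\gamma=\min\left\{\frac1{bs+1},\ \frac{1+(2-b)\beta/(a\beta+1)}{2s+1},\ \frac1{2(s-\min(\beta,1))}\right\}.$$

If $a+b\ge2$, as holds when the error density is bounded, this rate is minimax up to a logarithmic factor, even when $a$, $b$ and $\beta$ are known. The smoothness of the variance function can therefore change the optimal rate for the derivative of the mean, and a confidence band can adapt to it without assuming it. For $s=2$ and uniform errors the rate runs from $n^{-1/5}$ to $n^{-1/3}$.

*Keywords:* adaptive confidence band; derivative function; empirical likelihood; heteroscedasticity; minimax rate; non-regular errors

## 1. Introduction

Suppose that $(X_1,Y_1),\ldots,(X_n,Y_n)$ is a random sample from the model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1}$$

where $X$ takes values in $[0,1]$, and $\varepsilon$ has mean zero and is independent of $X$. We want a confidence interval for $m'(x)$ when the distribution of $X$, the function $\sigma$ and the distribution of $\varepsilon$ are all unknown.

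Empirical likelihood (Owen 1988) is attractive here because it promises to deal with such unknown quantities automatically. Chen and Qin (2000) applied it to $m(x)$, and Qin and Tsao (2005) to $m'(x)$, in a model that does not require $\varepsilon$ to be independent of $X$. For the derivative, the variance function did not disappear. The statistic of Qin and Tsao must be multiplied by $1+m^2(x)/\mathrm{var}(Y|X=x)$, and they estimate this factor assuming that the variance function has two derivatives. This raises two questions. How much must be known about $\sigma$ for an interval for $m'(x)$ to be valid? And does the regularity of $\sigma$ affect how short the interval can be?

For regular errors, the optimal rate when $m$ has smoothness $s$ is $n^{-(s-1)/(2s+1)}$ (Stone 1980). Later work has improved the treatment of bias and the accuracy of coverage; see Armstrong and Kolesár (2018), Calonico *et al.* (2022) and, for empirical likelihood, Fang *et al.* (2025). Zhao and Yang (2023) obtained minimax rates in location-scale models with Hellinger differentiable errors. Young *et al.* (2026) showed that adapting to an unknown conditional error law with finite Fisher information improves the constant.

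Faster rates are possible when the error distribution ends abruptly. Hall and Van Keilegom (2009) and Jirak *et al.* (2014) obtained them for the curve on which the data end. Müller and Wefelmeyer (2010) and Meister and Reiß (2013) treated homoscedastic errors with two sharp endpoints, and the latter found the rate $n^{-(s-1)/(s+1)}$ for the derivative. Parametric procedures that adapt to irregular errors were given by Kao *et al.* (2024), Compton and Valiant (2025) and Compton and Schramm (2026). These results do not settle our questions. In model (1) the boundary curves are only as smooth as $\sigma$. They need not be differentiable, and when they are, their derivatives generally differ from $m'$.

We answer both questions for model (1). Validity requires no smoothness of $\sigma$: given a Hölder ball for $m$ and a bound on the conditional variance, our band has at least nominal coverage in finite samples. Under a standard design condition and more than two moments, it attains the classical rate up to a logarithm. For bounded errors with power-law endpoints, and $\sigma$ smooth and bounded below, the same band attains the rate stated in the abstract. We prove that this rate is optimal up to a logarithm when $a+b\ge2$.

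The rate has three regimes. They are governed, respectively, by the blunter endpoint of the errors, by the roughness of $\sigma$, and by the unknown position of the mean between the endpoints. It is known that a rough mean slows the estimation of the variance function (Wang *et al.* 2008). The second regime is an effect in the opposite direction, and to our knowledge it has not been identified before.

Section 2 describes the band and states the theorems. Section 3 gives examples and discusses the scope of the results. All proofs are in Section 4.

## 2. Empirical likelihood for the derivative under unknown heteroscedasticity

### 2.1. An equation free of the variance function

Qin and Tsao (2005) start from a normal equation from which the level $m(x)$ has been eliminated. We start from an identity from which $\sigma$ and the error law have been eliminated. Write $z^+$ and $z^-$ for positive and negative parts, and let $Z_i=Y_i-m(X_i)$. Then

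$$Z_1^+Z_2^-=\sigma(X_1)\sigma(X_2)\,\varepsilon_1^+\varepsilon_2^-,\qquad Z_1^-Z_2^+=\sigma(X_1)\sigma(X_2)\,\varepsilon_1^-\varepsilon_2^+ .$$

Consequently, whatever $\sigma$ and the error law may be,

$$Z_1^+Z_2^-\ \text{ and }\ Z_1^-Z_2^+\ \text{ have the same distribution given }(X_1,X_2). \tag{2}$$

No symmetry of $\varepsilon$ is needed. On the logarithmic scale, (2) has the form of the cross-relation used in blind channel identification (Xu *et al.* 1995).

A wrong slope raises the residuals in one region relative to another. This moves the upper endpoints of the two products apart. To see a small displacement we must first align the residuals, using a preliminary estimate of one boundary curve. The errors of this estimate blur the endpoints, but they cause no bias, because (2) remains true when $\sigma$ is divided by any positive function.

The main difficulty is that the data cannot rule out a small mass beyond an apparent endpoint. Such a mass in one factor, paired with the bulk of the other, can outweigh the endpoint of the product. Lemma 1 gives a version of (2) that survives such masses.

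### 2.2. The confidence band

Let $\mathcal H(s,L)$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. A *model* $P$ consists of $m$, $\sigma$ and the laws of $X$ and $\varepsilon$. We also write $P$ for the resulting law of $(X,Y)$.

**Condition 1.** *Model* (1) *holds with $\sigma$ positive and measurable, $m\in\mathcal H(s,L)$ and $\mathrm{var}(Y|X)\le V$, where $s>1$, $L$ and $V$ are known.*

Some knowledge of the smoothness of $m$ and of the tails is unavoidable; see Low (1997) and Bahadur and Savage (1956).

Put $p=\lceil s\rceil-1$ and $\Gamma=\{kn^{-p-2}:k\in\mathbb Z,\ |k|\le n^{p+3}\}$. A *grid polynomial* has degree at most $p$ and coefficients in $\Gamma$. A *grid interval* is a union of consecutive members of $[0,1/n],(1/n,2/n],\ldots,(1-1/n,1]$.

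The first $\lfloor n/2\rfloor$ observations provide *pilot curves*, by the usual method of boundary estimation (Korostelev and Tsybakov 1993; Hall and Van Keilegom 2009). For each $j\ge0$ with $2^j\le n$, divide $[0,1]$ into $2^j$ equal cells. On each cell take a grid polynomial of smallest integral among those lying on or above all the data in the cell, or zero if there is none. This defines an upper pilot curve. Lower pilot curves are defined symmetrically.

Let $\mathcal S$ consist of the sets

$$I\times\mathbb R,\qquad\{(t,y):t\in I,\ y\ge Q(t)+c\,\hat u(t)\},\qquad\{(t,y):t\in I,\ y\le Q(t)+c\,\hat u(t)\},$$

where $I$ is a grid interval, $Q$ is a grid polynomial, $c\in\Gamma$ and $\hat u$ is a pilot curve. Their number $M_n$, counted with repetitions, is non-random, and $\log M_n=O(\log n)$.

Let $\hat P$ be the empirical distribution of the remaining $n_2$ observations. The empirical log-likelihood ratio for the hypothesis that $S$ has probability $\pi$ is

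$$l_S(\pi)=2n_2\left[\hat P(S)\log\frac{\hat P(S)}{\pi}+\{1-\hat P(S)\}\log\frac{1-\hat P(S)}{1-\pi}\right].$$

As in Berk and Jones (1979) and Owen (1995), we use this formula also when $\hat P(S)$ is 0 or 1. For a model $\tilde P$ with regression function $\tilde m$, put $l(\tilde P)=\max_{S\in\mathcal S}l_S\{\tilde P(S)\}$. Define $R_\alpha(x)$ as the convex hull of

$$\{\tilde m'(x):\ \tilde P\text{ satisfies Condition 1 and }l(\tilde P)\le2\log(2M_n/\alpha)\}. \tag{3}$$

Define $R^0_\alpha(x)$ in the same way, with $\tilde m(x)$ in place of $\tilde m'(x)$. Projecting a confidence region in this manner is an established device (Donoho 1988; Davies *et al.* 2009). The intervals depend on the data through a statistic with finitely many values, so there is no difficulty with measurability. We write $|R|$ for the length of $R$, and set

$$N=n/\log n.$$

**Condition 2.** *$X$ has a density with values in $[1/K,K]$, and $\mathrm E(|Y|^q\,|\,X)\le K$ for some $q>2$.*

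**Theorem 1.** *Under Condition* 1, *for every $n\ge2$,*

$$P\{m(x)\in R_\alpha^0(x)\text{ and }m'(x)\in R_\alpha(x)\text{ for all }x\in[0,1]\}\ge1-\alpha .$$

*If Condition* 2 *also holds, then for $n\ge n_0$, with probability at least $1-1/n$,*

$$\sup_x|R_\alpha(x)|\le CN^{-(s-1)/(2s+1)},\qquad\sup_x|R^0_\alpha(x)|\le CN^{-s/(2s+1)}.$$

Here and below, $n_0$ and the positive constants $c$, $C$ depend only on $\alpha$ and on the constants in the conditions assumed. The next two conditions describe when the band is narrower. They play no part in its construction.

**Condition 3.** *$\sigma\in\mathcal H(\beta,K)$ for some $0<\beta\le s$, and $\sigma\ge1/K$.*

**Condition 4.** *$\varepsilon$ takes values in $[-y_-,y_+]$, where $y_\pm\in[1/K,K]$. There are $0<a\le b$ such that the two functions $P(\varepsilon\ge y_+-v)$ and $P(\varepsilon\le-y_-+v)$ are, in one order or the other, within a factor $K$ of $v^a$ and $v^b$ for $0<v\le1$.*

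Condition 4 requires neither symmetry nor a density. A density with finite positive limits at both endpoints has $a=b=1$. Put $b_*=\min(b,2)$, $\beta_*=\min(\beta,1)$ and

$$\gamma_1=\frac1{b_*s+1},\qquad\gamma_2=\frac{1+(2-b_*)\beta/(a\beta+1)}{2s+1},\qquad\gamma_3=\frac1{2(s-\beta_*)},\qquad\gamma=\min(\gamma_1,\gamma_2,\gamma_3).$$

We have $\gamma>1/(2s+1)$ exactly when $b<2$.

**Theorem 2.** *Assume Conditions* 1–4. *For $n\ge n_0$, with probability at least $1-2/n$,*

$$\sup_x|R_\alpha(x)|\le CN^{-(s-1)\gamma},\qquad\sup_x|R^0_\alpha(x)|\le CN^{-\min(s\gamma,1/2)}.$$

For the lower bound, let $\mathcal Q$ be the class of models that satisfy Conditions 1–4 with given constants and have $X$ uniform. An interval that need only be valid on $\mathcal Q$ may use $a$, $b$, $\beta$ and the design density.

**Theorem 3.** *Suppose that $a+b\ge2$ or that $\gamma=\min(\gamma_1,\gamma_3)$. Let $\alpha<1/3$, let $K$ be sufficiently large, and let $x\in[0,1]$ and $n\ge n_0$. Every interval $R$ that covers $m'(x)$ with probability at least $1-\alpha$ throughout $\mathcal Q$ satisfies*

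$$\sup_{P\in\mathcal Q}P\{|R|\ge c\,(n\log n)^{-(s-1)\gamma}\}\ge1-3\alpha .$$

*The same holds for intervals for $m(x)$, with $\min(s\gamma,1/2)$ in place of $(s-1)\gamma$.*

## 3. Examples and discussion

Take $s=2$, which corresponds to the setting of Qin and Tsao (2005). Their interval rests on the local linear slope with $nh^5\to0$. Its standard deviation is of order $(nh^3)^{-1/2}$, which is larger than $n^{-1/5}$. Table 1 gives the exponent $\gamma$ for which $n^{-\gamma}$ is the optimal length, up to logarithms. The single band (3) attains every entry, at interior and boundary points alike.

**Table 1.** The optimal exponent $\gamma$ for $s=2$.

| Endpoint exponents | Example | $\beta=1/2$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
| $a=b=1$ | uniform, truncated normal | 4/15 | 3/10 | 1/3 |
| $a=1,\ b=3/2$ | centred Beta(3/2, 1) | 7/30 | 1/4 | 1/4 |
| $a=b=3/2$ | semicircle | 8/35 | 6/25 | 1/4 |
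| $b\ge2$ | triangular | 1/5 | 1/5 | 1/5 |

In the first row $\gamma=(2\beta+1)/\{5(\beta+1)\}$ for all $0<\beta\le2$. Every loss of smoothness in $\sigma$ then costs a power of $n$. In general, for $b<2$, we have $\gamma_2<\gamma_1$ exactly when $a+1/\beta>b+1/s$. The third regime matters for smoother curves. For example, $s=\beta=4$ and $a=b=1$ give the length $n^{-1/2}$.

If $\sigma$ is known to be constant, one sharp endpoint gives a fast rate, since each boundary curve is a translate of $m$. The first construction in the proof of Theorem 3 shows what changes when heteroscedasticity is allowed. At a model with constant $\sigma$ and beta errors, any interval valid under Condition 1 has length at least $c(n\log n)^{-(s-1)\gamma_1}$ with probability at least $1-3\alpha$. This bound involves only the blunter endpoint.

The independence of $\varepsilon$ and $X$ cannot simply be dropped. Multiplying the conditional law of $\varepsilon$ given $X=t$ by the density $z\mapsto1+\psi(t)z/\{\sigma(t)\mathrm E\varepsilon^2\}$ adds a small function $\psi$ to $m$. It changes the law of the sample by $O(n\int\psi^2)$ in squared Hellinger distance. Taking for $\psi$ a bump of width $n^{-1/(2s+1)}$ shows that intervals valid under the sole restriction $\mathrm E(\varepsilon|X)=0$ cannot beat the classical rate, even for uniform errors.

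Three limitations remain. The upper and lower bounds differ by a logarithmic factor. We do not prove optimality when $a+b<2$ and $\gamma_2<\min(\gamma_1,\gamma_3)$, a case in which the errors have no bounded density. Finally, the band is conservative, and (3) involves an infinite-dimensional optimization for which we give no algorithm, so we report no simulations.

## 4. Proofs of theorems

We begin with five lemmas. The first is the stable form of (2). For finite measures $F$, $G$ on $\mathbb R$ and $v>0$, put

$$T_v(F,G)=\iint_{[0,\infty)^2}(v-y-z)^+\,F(\mathrm dy)\,G(\mathrm dz)=\int_0^vF[0,z]\,G[0,v-z]\,\mathrm dz .$$

**Lemma 1.** *Let $\nu_1,\nu_2,G_+,G_-$ be finite measures on $\mathbb R$, and let $F_{i\pm}=\nu_i*G_\pm$. Suppose that, for some $0<v\le1$, $a>0$, $B\ge1$ and $\rho\ge0$, all four convolutions satisfy*

$$F_{i\pm}(-\infty,0)\le\rho,\qquad F_{i\pm}[0,z]\le B\min(z,1)^a\quad(z\ge v),$$

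*and that $F_{1+}[0,z]\ge z^a/B$ for $v\le z\le1$. Then*

$$|T_v(F_{1+},F_{2-})-T_v(F_{2+},F_{1-})|\le C(a,B)\,\rho\,v^{a+1}.$$

**Proof.** Put $C_0=224\cdot9^aB^2$. Both terms are at most $B^2v^{2a+1}$, so we may assume that $C_0\rho\le v^a/(2B)$. For $z>0$ define

$$\pi_{i\pm,z}(\mathrm d\xi)=G_\pm[-\xi,z-\xi]\,\nu_i(\mathrm d\xi).$$

This measure has total mass $F_{i\pm}[0,z]$ and increases with $z$. Let $\pi_z=\pi_{1+,z}$, let $\Pi_z$ be the sum of the four measures $\pi_{i\pm,z}$, and let $\Lambda$ be the sum of the four measures $F_{i\pm}$. We shall show that $\Pi_v$ is concentrated on one short interval.

Consider the product measure $\nu_1\times G_+\times\nu_i\times G_\pm$ on points $(\xi,\zeta,\xi',\zeta')$. Suppose that $\xi+\zeta$ and $\xi'+\zeta'$ lie in $[0,z]$, and that $2z<|\xi-\xi'|\le R$. Then one of $\xi+\zeta'$ and $\xi'+\zeta$ lies in $[-R,-z)$, and the other lies in $[0,R+z]$. These two sums have the joint image measure $F_{1\pm}\times F_{i+}$. Adding over the four choices of $(i,\pm)$ gives, for $z\ge v$ and $R\le\infty$,

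$$(\pi_z\times\Pi_z)\{2z<|\xi-\xi'|\le R\}\le8B\,\Lambda[-R,-z)\,\min(R+z,1)^a. \tag{4}$$

Let $z_j=2^jv$ for $0\le j\le J$, where $z_J\in(1/2,1]$. We choose points $\xi_J,\ldots,\xi_0$ in turn so that

$$o_j:=\Pi_{z_j}\{|\xi-\xi_j|>2z_j\}\le C_0\rho .$$

By (4) with $R=\infty$, averaging with respect to $\pi_{z_J}$ yields a point $\xi_J$ with $o_J\le32\cdot2^aB^2\rho$.

Given $\xi_{j+1}$, let $E=\{|\xi-\xi_{j+1}|\le4z_j\}$. Then $\Pi_{z_j}(E^c)\le o_{j+1}$, and hence $\pi_{z_j}(E)\ge z_j^a/(2B)$. Apply (4) on $E\times E$ with $R=8z_j$, and average with respect to $\pi_{z_j}$ restricted to $E$. This yields a point $\xi_j\in E$ with

$$o_j\le o_{j+1}+16\cdot9^aB^2\,\Lambda[-8z_j,-z_j).$$

Each negative number belongs to at most three of the intervals $[-8z_j,-z_j)$, and $\Lambda(-\infty,0)\le4\rho$. The increments therefore add up to at most $192\cdot9^aB^2\rho$, which completes the induction.

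Now restrict $\nu_1,\nu_2$ to $[\xi_0-2v,\xi_0+2v]$ and $G_+,G_-$ to $[-\xi_0-2v,\infty)$. Let $F^*_{i\pm}$ be the convolutions of the restricted measures. Then $F^*_{i\pm}\le F_{i\pm}$, and $F^*_{i\pm}$ is carried by $[-4v,\infty)$. Moreover $(F_{i\pm}-F^*_{i\pm})[0,v]\le o_0$, because $\xi\le\xi_0+2v$ and $\xi+\zeta\ge0$ imply $\zeta\ge-\xi_0-2v$.

Convolution is commutative, so $F^*_{1+}*F^*_{2-}=F^*_{2+}*F^*_{1-}$. Integrate $(v-y-z)^+$ against $F^*_{1+}\times F^*_{2-}$ and against $F^*_{2+}\times F^*_{1-}$; the two results are equal. Only $y,z\in[-4v,5v]$ contribute, and there the integrand is at most $9v$. Pairs with a negative coordinate thus contribute at most $18v\rho\{\rho+B(5v)^a\}$. The contribution of the remaining pairs differs from the corresponding $T_v$ by at most $2o_0Bv^{a+1}$. Since $\rho\le v^a$, the lemma follows. □

In Lemmas 2 and 4, $P$ is the true model and $\tilde P$ is any model that satisfies Condition 1 and

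$$\big|\tilde P(S)^{1/2}-P(S)^{1/2}\big|\le\eta\quad\text{for all }S\in\mathcal S,\qquad\eta=C_1N^{-1/2}. \tag{5}$$

Constants may depend on $C_1$, and $n$ is large. We put $e=\tilde m-m\in\mathcal H(s,2L)$. Taylor's theorem and Markov's inequality for polynomials give, for any interval $J\subset[0,1]$ of length $h$,

$$\sup_J|e'|\le C\big(h^{-1}\operatorname{osc}_Je+h^{s-1}\big), \tag{6}$$

where $\operatorname{osc}_Je=\sup_Je-\inf_Je$.

**Lemma 2.** *If $P$ satisfies Conditions* 1 *and* 2, *then* (5) *implies*

$$\inf_t|e(t)|\le C\eta,\qquad\|e\|_\infty\le CN^{-s/(2s+1)},\qquad\|e'\|_\infty\le CN^{-(s-1)/(2s+1)}.$$

**Proof.** By (5),

$$|\tilde P(S)-P(S)|\le2\eta P(S)^{1/2}+\min\{\eta^2,\tilde P(S)\}. \tag{7}$$

Let $I$ be a grid interval with $|I|\ge4K\eta^2$. Then the design probabilities $P_X(I)$ and $\tilde P_X(I)$ are both of order $|I|$. For $S_y=I\times[y,\infty)$ with $y>0$, the moment bounds give

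$$P(S_y)\le C|I|\min(1,y^{-q}),\qquad\tilde P(S_y)\le C|I|y^{-2}.$$

Under either law, the expectation of $Y^+1\{X\in I\}$ is within $C|I|/n$ of the Riemann sum of the probabilities of $S_y$ over the positive $y\in\Gamma$. By (7), the two sums differ by at most

$$C\int_0^\infty\big\{\eta|I|^{1/2}\min(1,y^{-q/2})+\min(\eta^2,|I|y^{-2})\big\}\,\mathrm dy\le C\eta|I|^{1/2}.$$

The same applies to $Y^-$. Therefore $|\int_I\tilde m\,\mathrm d\tilde P_X-\int_Im\,\mathrm dP_X|\le C\eta|I|^{1/2}$.

By (7), $|\tilde P_X(I')-P_X(I')|\le C\eta|I|^{1/2}$ for every grid interval $I'\subset I$. Since $m$ is bounded and Lipschitz, summation by parts gives $|\int_Im\,\mathrm d(\tilde P_X-P_X)|\le C\eta|I|^{1/2}$. Hence $|\int_Ie\,\mathrm d\tilde P_X|\le C\eta|I|^{1/2}$, and by continuity $I$ contains a point at which $|e|\le C\eta|I|^{-1/2}$. The choice $I=[0,1]$ gives the first assertion.

Let $h=N^{-1/(2s+1)}$. Every interval $J$ of length $h$ contains $p+1$ grid intervals whose lengths and mutual distances are at least $ch$. Each contains a point where $|e|\le Ch^s$. Lagrange interpolation of the Taylor polynomial of $e$ at these points gives $\sup_J|e|\le Ch^s$. The last assertion follows from (6). □

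The construction is symmetric under $Y\mapsto-Y$. From now on we therefore suppose that the exponent $a$ belongs to the upper endpoint. Put

$$u=m+y_+\sigma,\qquad\tau=N^{-\beta/(a\beta+1)}.$$

**Lemma 3.** *Under Conditions* 1–4, *with probability at least $1-1/n$, some pilot curve satisfies $\|\hat u-u\|_\infty\le C\tau$.*

**Proof.** Take cells of dyadic length $d\in(\tau^{1/\beta}/2,\tau^{1/\beta}]$. Split each into $M$ equal subcells, where $M$ depends only on $p$ and is chosen below. We have $nd\tau^a\ge(\log n)/2$. So, for a large constant $A$, with probability at least $1-1/n$ every subcell contains a pilot observation with $\varepsilon_i\ge y_+-A\tau$. We work on this event.

Since $u\in\mathcal H(\beta,C)$, on each cell there is a grid polynomial $Q$ with $u\le Q\le u+C\tau$. It lies above the data. Hence $D=\hat u-Q$ has non-positive integral over the cell. Also $D\ge-C\tau$ at some point of each subcell.

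Let $\|D\|$ be the supremum norm on the cell. By Markov's inequality, $D\ge-C\tau-2p^2\|D\|/M$ throughout the cell. The average of $|D|$ is consequently at most $2C\tau+4p^2\|D\|/M$. For polynomials of degree at most $p$, this average is at least $c_p\|D\|$. Taking $M\ge8p^2/c_p$ gives $\|D\|\le C\tau$. □

**Lemma 4.** *Suppose that $P$ satisfies Conditions* 1–4 *with $b<2$, and that the conclusion of Lemma* 3 *holds. Then* (5) *implies*

$$\|e'\|_\infty\le CN^{-(s-1)\gamma},\qquad\|e\|_\infty\le C(N^{-s\gamma}+N^{-1/2}).$$

**Proof.** *Step 1: reduction to two intervals.* Put

$$r=e/\sigma,\qquad\omega=\max r-\min r,\qquad h=\max(\omega^{1/s},N^{-\gamma}).$$

By Lemma 2, $\|r\|_\infty\le C(\omega+\eta)$, and $\|r\|_\infty$ and $h$ tend to zero uniformly in $\tilde P$. Since $\gamma\le\gamma_3$, we have $\eta\le Ch^{s-\beta_*}$, and so $\|r\|_\infty h^{\beta_*}\le Ch^s$. The oscillation of $e=r\sigma$ on an interval of length $h$ is therefore at most $Ch^s$. By (6),

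$$\|e'\|_\infty\le Ch^{s-1},\qquad\|e\|_\infty\le C(h^s+\eta). \tag{8}$$

It remains to prove that $h\le CN^{-\gamma}$, and for this we may assume that $\omega=h^s$.

Let $\theta\in(0,1)$ be a small constant, to be fixed in Step 4. Until then, $c$ and $C$ do not depend on $\theta$. If $|t-t'|\le\theta h$, then

$$|r(t)-r(t')|\le C\|e'\|_\infty\theta h+C\|e\|_\infty(\theta h)^{\beta_*}\le C\theta^{\beta_*}\omega .$$

Take grid intervals $I_1$ and $I_2$ of common length $\ell\in[\theta h/2,\theta h]$ that contain a maximizer and a minimizer of $r$, respectively. For small $\theta$,

$$r(t_1)-r(t_2)\ge\omega/2\qquad(t_1\in I_1,\ t_2\in I_2). \tag{9}$$

*Step 2: the aligned residuals under $P$.* On $I_i$ put $\lambda=(\hat u-Q_i)/y_+$, where $Q_i$ is the Taylor polynomial of $m$ at a point of $I_i$. Then $|\lambda-\sigma|\le C(\tau+\omega)$. Let $r_0=r(0)$, $w=C_2(\tau+\omega)$ and $v=4w$, where $C_2\ge1$ is chosen below. Define

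$$D_\pm(t,y)=w+\log\frac{(y_\pm\mp r_0)\,\lambda(t)}{\{y-\tilde m(t)\}^\pm},$$

with the value $+\infty$ when the denominator vanishes. Define measures on $\mathbb R$ by

$$F_{i\pm}(\cdot)=\ell^{-1}P\{X\in I_i,\ D_\pm(X,Y)\in\cdot\,\},$$

and define $\tilde F_{i\pm}$ likewise from $\tilde P$.

Under $P$ we have $Y-\tilde m(X)=\sigma(X)\{\varepsilon-r(X)\}$. Thus

$$D_\pm=\Big[w+\log\frac\lambda\sigma+\log\frac{y_\pm\mp r_0}{y_\pm\mp r}\Big]+\log\frac{y_\pm\mp r}{(\varepsilon-r)^\pm}.$$

The last term is non-negative. We fix $C_2$ so large that the bracket lies in $[w/2,3w/2]$. Conditions 2 and 4 then give

$$F_{i\pm}(-\infty,w/2)=0,\qquad F_{i+}[0,z]\asymp z^a,\quad F_{i-}[0,z]\asymp z^b\quad(v/2\le z\le2), \tag{10}$$

where $\asymp$ means that the ratio lies between $c$ and $C$.

Let $(X_1,\varepsilon_1)$ and $(X_2,\varepsilon_2)$ be independent. On the event $\{X_1\in I_1,X_2\in I_2\}$ write $r_i=r(X_i)$. Let $U$ be the sum of $D_+$ computed from $(X_1,\varepsilon_1)$ and $D_-$ computed from $(X_2,\varepsilon_2)$. Let $U'$ be the same sum with $X_1$ and $X_2$ interchanged. Then $T_v(F_{1+},F_{2-})$ and $T_v(F_{2+},F_{1-})$ are $\ell^{-2}$ times the expectations of $(v-U)^+$ and $(v-U')^+$ over this event.

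If $U$ is finite, then so is $U'$, and the terms in $\lambda/\sigma$ cancel in the difference. By (9),

$$U-U'=\log\frac{\varepsilon_1-r_2}{\varepsilon_1-r_1}+\log\frac{r_1-\varepsilon_2}{r_2-\varepsilon_2}\ge c\,\omega .$$

By (10), the part of the event on which $U\le v$ has probability at least $c\ell^2v^{a+b}$. Consequently

$$T_v(F_{2+},F_{1-})-T_v(F_{1+},F_{2-})\ge c\,\omega\,v^{a+b}. \tag{11}$$

*Step 3: the aligned residuals under $\tilde P$.* Put $\rho=\eta^2/\ell$ and $\delta=C_3\theta^s\omega$, where $C_3$ is chosen below and $\theta$ is so small that $\delta<w/2$. For $|z|\le1$, the set $\{t\in I_i,\ D_\pm\le z\}$ is bounded by the curve

$$\tilde m\pm(y_\pm\mp r_0)\,\mathrm e^{w-z}\lambda .$$

The curves for $z$ and $z+\delta$ are at least $c\delta$ apart. In the curve midway between them, replace $\tilde m$ by its Taylor polynomial and round all coefficients to $\Gamma$. This moves the curve by at most $C(\theta h)^s=C\theta^s\omega$. For large $C_3$ there is therefore a member of $\mathcal S$ between the sets for $z$ and $z+\delta$. By (5),

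$$\tilde F_{i\pm}(-\infty,z]^{1/2}\le F_{i\pm}(-\infty,z+\delta]^{1/2}+\rho^{1/2}\qquad(|z|\le1), \tag{12}$$

and the same holds with $F$ and $\tilde F$ interchanged.

Suppose for now that $\rho\le c_1v^b$, for a sufficiently small constant $c_1$. From (10) and (12) we obtain

$$\tilde F_{i\pm}(-\infty,0)\le\rho,\qquad\tilde F_{i+}[0,z]\asymp z^a,\quad\tilde F_{i-}[0,z]\le Cz^b\le Cz^a\quad(v\le z\le1).$$

The total masses are at most $\tilde P_X(I_i)/\ell\le C$. Under $\tilde P$ we have $Y-\tilde m(X)=\tilde\sigma(X)\tilde\varepsilon$, so that

$$D_\pm=\Big\{w+\log\frac{\lambda(X)}{\tilde\sigma(X)}\Big\}+\log\frac{y_\pm\mp r_0}{\tilde\varepsilon^\pm}.$$

The two terms are independent. Hence $\tilde F_{i\pm}$ has the form $\nu_i*G_\pm$, and Lemma 1 gives

$$|T_v(\tilde F_{2+},\tilde F_{1-})-T_v(\tilde F_{1+},\tilde F_{2-})|\le C\rho v^{a+1}\le Cv^{a+b}(\rho v^{2-b})^{1/2}. \tag{13}$$

*Step 4: comparison.* For each of the four pairs $(F,\tilde F)$ and $0\le z\le v$, (12) and its counterpart imply

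$$|\tilde F[0,z]-F[0,z]|\le F(z-\delta,z+\delta]+2(\rho F[0,2v])^{1/2}+\rho .$$

Put $\delta'=\delta+(\rho v^{2-b})^{1/2}$. By (10), the integral of the right-hand side over $[0,v]$ is at most $Cv^a\delta'$ for the sign $+$, and at most $Cv^b\delta'$ for the sign $-$. By the second expression for $T_v$, replacing $F$ by $\tilde F$ changes each term of (11) by at most $Cv^{a+b}\delta'$. Comparing (11) with (13), we find

$$\omega\le C\theta^s\omega+C(\rho v^{2-b})^{1/2}.$$

We now fix $\theta$ so small that also $C\theta^s\le1/2$, and obtain $\omega^2\le C\rho v^{2-b}$. This inequality holds too when $\rho>c_1v^b$, because $\omega\le v$. In both cases,

$$h^{2s+1}\le CN^{-1}(\tau+h^s)^{2-b}.$$

If $h^s\ge\tau$, this gives $h\le CN^{-\gamma_1}$. Otherwise it gives $h\le CN^{-\gamma_2}$. The lemma follows from (8). □

The last lemma serves the lower bound. Write $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. We use the standard facts that $H$ bounds the total variation distance and does not increase when variables are discarded, and that $H^2$ is subadditive over products.

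Let $Z$ have density proportional to $z^{b-1}(1-z)^{a-1}$ on $(0,1)$, and let $W=\log\{Z/(1-Z)\}$. Attach to $Z$ an integer *label*, which given $W$ equals $k$ with probability $\cos^2\{\pi(W-k)/2\}$ for $|W-k|<1$. For the label $k$, put $A=(1+\mathrm e^k)^2$ and $B=(1+\mathrm e^{-k})^2$. Let $\mathcal L_k(u_+,u_-)$ be the law of $u_-+(u_+-u_-)Z$ given this label.

**Lemma 5.** *If $u_+-u_-$ and $u_+'-u_-'$ are bounded below by a positive constant, then*

$$H^2\{\mathcal L_k(u_+,u_-),\mathcal L_k(u'_+,u'_-)\}\le C\{A(u_+-u'_+)^2+B(u_--u'_-)^2\}.$$

*Moreover, $\mathrm E\min(1,B/z)\le Cz^{-b/2}$ for $z>0$ if $b<2$, and $\mathrm E\min(1,B/z)\le Cz^{-1}\log z$ for $z\ge2$ if $b\ge2$. The same bounds hold for $A$, with $a$ in place of $b$.*

**Proof.** The density $g$ of $W$ has a bounded logarithmic derivative. The conditional density $g_k$ of $W$ is proportional to $g(w)\cos^2\{\pi(w-k)/2\}$ on $|w-k|\le1$. Hence $\sqrt{g_k}$ is Lipschitz, uniformly in $k$. The density of $\mathcal L_k(u_+,u_-)$ is

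$$g_k\Big(\log\frac{y-u_-}{u_+-y}\Big)\frac{u_+-u_-}{(y-u_-)(u_+-y)}.$$

On its support, $1/(u_+-y)\le CA^{1/2}$ and $1/(y-u_-)\le CB^{1/2}$. The derivatives of its square root with respect to $u_+$ and $u_-$ thus have $L_2$ norms at most $CA^{1/2}$ and $CB^{1/2}$. Integration along a segment gives the first assertion.

Next, $A^{1/2}\le\mathrm e/(1-Z)$ and $B^{1/2}\le\mathrm e/Z$. So $P(A>z)\le Cz^{-a/2}$ and $P(B>z)\le Cz^{-b/2}$. Integrating these tails gives the remaining assertions. □

**Proof of Theorem 1.** Given the pilot observations, $n_2\hat P(S)$ is binomial. Chernoff's bound shows that $l_S\{P(S)\}>2z$ with probability at most $2\mathrm e^{-z}$. Hence $l(P)\le2\log(2M_n/\alpha)$ with probability at least $1-\alpha$, which proves the coverage statement.

In the same way, $l(P)\le2\log(2nM_n)$ with probability at least $1-1/n$. Kullback–Leibler divergence dominates $H^2$, so $l_S(\pi)\ge2n_2\{\hat P(S)^{1/2}-\pi^{1/2}\}^2$. On the last event, every model $\tilde P$ in (3) therefore satisfies (5). The bounds on the width follow from Lemma 2. □

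**Proof of Theorem 2.** If $b\ge2$, then $\gamma=1/(2s+1)$ and Theorem 1 applies. If $b<2$, apply Lemma 4 to every model in (3), on the intersection of the event just used with the event of Lemma 3. □

**Proof of Theorem 3.** It suffices to find two priors on $\mathcal Q$ such that the target is constant under each, the two values differ by the stated amount, and the two laws of the sample are within $\alpha$ in total variation. Under the first prior, $R$ then contains both values with probability at least $1-3\alpha$. We give one construction for each exponent.

Let $\phi$ be a smooth function supported on $[-1,1]$ with $\phi(0)=\phi'(0)=1$, and let $\kappa>0$ be a small constant. In the first two constructions,

$$Y=u_-(X)+\{u_+(X)-u_-(X)\}Z,\qquad u_-=\psi-(b/a)u_+ .$$

This is model (1) with

$$\varepsilon=Z-\frac b{a+b},\qquad m=\frac a{a+b}\,\psi,\qquad\sigma=\Big(1+\frac ba\Big)u_+-\psi .$$

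We compare $\psi=0$ with $\psi(t)=\Delta\phi\{(t-x)/h\}$, where $\Delta=\kappa h^s$. The values of $m'(x)$ differ by a multiple of $h^{s-1}$, and those of $m(x)$ by a multiple of $h^s$. We bound $H$ after adding the labels to the data. The design points and labels have the same distribution in all these models.

*The exponent $\gamma_1$.* Let $u_+=u_0$ be a positive constant, small enough for the variance bound, and let $h=(n\log n)^{-\gamma_1}$. Since $\beta\le s$, both models belong to $\mathcal Q$ when $K$ is large and $\kappa$ is small. They differ only in $u_-$. By Lemma 5,

$$H^2\le Cnh\,\mathrm E\min(1,\Delta^2B)\le Cnh\,\Delta^{b_*}\log n\le C\kappa^{b_*},$$

which is at most $\alpha^2$ for small $\kappa$.

*The exponent $\gamma_2$.* This construction is needed only if $\gamma_2<\min(\gamma_1,\gamma_3)$. In that case $b<2$, and by assumption $a+b\ge2$, so $b\ge1$. For this construction put

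$$d=(n\log n)^{-1/(a\beta+1)},\qquad\tau=d^\beta,\qquad h=(n\log n)^{-\gamma_2}.$$

Then

$$nd\tau^a=nh^{2s+1}\tau^{b-2}=1/\log n,\qquad h^s\le\tau,\qquad d/h\le(h^s/\tau)^2. \tag{14}$$

The first inequality is equivalent to $\gamma_2\le\gamma_1$. The second follows from the equalities and $a\le b$.

Let $\chi\ge0$ be smooth and supported on $[-1,1]$, with $\sum_j\chi(\cdot-j)=1$, and put $\chi_j(t)=\chi(t/d-j)$. Under both priors let

$$u_+=u_0+\tau\sum_j\zeta_j\chi_j,$$

where the $\zeta_j$ are independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. All the resulting models belong to $\mathcal Q$.

Under the second prior, we first replace $\psi$ by $\bar\psi=\sum_j\psi(jd)\chi_j$. The intermediate models used from here on need not belong to $\mathcal Q$. The difference $\psi-\bar\psi$ is at most $Ch^sd/h$ in absolute value and is supported on an interval of length $4h$. By Lemma 5, (14) and $2b\ge2-b$, the replacement costs at most

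$$Cnh(h^sd/h)^b\le Cnh^{bs+1}(h^s/\tau)^{2-b}=C/\log n$$

in squared Hellinger distance.

We pass from $0$ to $\bar\psi$ in two stages, adding first the terms with even $j$ and then those with odd $j$. In each stage, condition on the design points, the labels, and the $\zeta_j$ of the other parity. The observations then fall into independent blocks, one for each $\chi_j$ of the current parity. At most $3h/d$ blocks change their distribution.

Fix such a block, and let $\Sigma_A$ and $\Sigma_B$ be the sums of the $A_i$ and $B_i$ over its observations. We bound its squared Hellinger distance in two ways.

(i) If $\zeta_j$ is held fixed, only $u_-$ changes. Lemma 5 gives the bound $C\Delta^2\Sigma_B$.

(ii) After the term $\psi(jd)\chi_j$ has been added, use $\zeta_j'=\zeta_j-a\psi(jd)/(b\tau)$ as the latent variable. Then $u_-$ is the same function of $\zeta_j'$ as it was of $\zeta_j$, while $u_+$ changes by at most $C\Delta$. The laws of $\zeta_j$ and $\zeta'_j$ are within $C\Delta/\tau$ in Hellinger distance. Comparing the joint laws of the latent variable and the responses gives the bound $C\Delta^2(\tau^{-2}+\Sigma_A)$.

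The distance is also at most 2. Its expectation is therefore at most

$$C\Delta^2\,\mathrm E\min(\Sigma_B,\tau^{-2})+C\Delta^2\int_{\tau^{-2}}^{\Delta^{-2}}P(\Sigma_A>z,\ \Sigma_B>z)\,\mathrm dz. \tag{15}$$

Each observation belongs to the block with probability at most $2d$. By Lemma 5, the first term of (15) is at most $C\Delta^2nd\,\tau^{b-2}$.

The probability in the second term is at most the expectation of

$$\sum_{i,i'}\min(1,A_i/z)\min(1,B_{i'}/z),$$

where the sum is over the block. The terms with $i\ne i'$ contribute at most $C(nd)^2z^{-(a+b)/2}$. Since $\min(A_i,B_i)\le4$, those with $i=i'$ contribute at most $Cnd\,z^{-1-a/2}$. Because $a+b\ge2$, the integral in (15) is at most

$$C(nd)^2\tau^{a+b-2}\log n+Cnd\le Cnd\,\tau^{b-2},$$

where we have used (14). Adding over the blocks, each stage costs at most $Cnh\Delta^2\tau^{b-2}\le C/\log n$. By the triangle inequality, the Hellinger distance between the two laws of the sample tends to zero.

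*The exponent $\gamma_3$.* Let $h=n^{-\gamma_3}$ if $\beta<1$, and $h=1$ otherwise. Put

$$\sigma(t)=\sigma_0\big[1+\kappa h^\beta\phi\{(t-x)/h\}\big],$$

where the constant $\sigma_0$ is small enough for the variance bound. The first model is $Y=\sigma(X)\varepsilon$, with $\varepsilon$ as above. The second is $Y=\sigma(X)\varepsilon^*$, where $\varepsilon^*$ has density $z\mapsto1+\kappa n^{-1/2}z$ with respect to the law of $\varepsilon$. The squared Hellinger distance between the samples is at most $C\kappa^2$.

Let $\mu=\mathrm E\varepsilon^*=\kappa n^{-1/2}\mathrm E\varepsilon^2$. The second model has centred error $\varepsilon^*-\mu$ and regression function $m=\mu\sigma$. Since $n^{-1/2}h^{\beta-s}\le1$, it belongs to $\mathcal Q$ for small $\kappa$. Finally,

$$m'(x)\asymp n^{-1/2}h^{\beta-1}=n^{-(s-1)\gamma_3},\qquad m(x)\asymp n^{-1/2}.$$

For the derivative, use a construction whose exponent equals $\gamma$. For the level, use the third construction if $s\gamma\ge1/2$. Otherwise $\gamma<\gamma_3$, and one of the first two applies. □
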